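\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Mb}{\overline{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Timing Channel: Exact Asymptotics of the Maximal Code Size for the Exponential Server}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A message is encoded, without feedback, in the arrival times of at most $\lambda T$ packets at a continuous-time queue with unit-rate exponential service. It is decoded from the departures up to time $T$. We determine the maximal number of messages at average error probability $\epsilon$ up to a factor $1+o(1)$ as $T\to\infty$. For fixed $\epsilon$ it is $e^{-\gamma}\sum_{1\le k\le\lambda T}(T/b_k)^k$, where $\gamma$ is Euler's constant and $b_k$ is the upper $\epsilon$-quantile of a sum of $k$ service times. With another explicit constant, the formula also holds for exponentially small $\epsilon$ at all rates strictly between the critical rate and capacity. This gives the constant term of the normal approximation and the exact prefactor of the optimal error probability. Independent random codewords attain both. The converse uses Harris's inequality to show that, asymptotically, no codebook covers the output space more efficiently than a random one.
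\end{abstract}

\section{Introduction}

Anantharam and Verd\'u \cite{AV} showed that an exponential server of rate $\mu$ carries $\mu/e$ nats per unit time in the timing of its packets. Riedl, Coleman and Singer \cite{RCS} asked how many messages a queue can carry under a deadline and a prescribed error probability. For the slotted queue they proved a lower bound with a Gaussian second-order term. In continuous time, Ar{\i}kan \cite{Ar} and Wagner and Anantharam \cite{WA} found the error exponent above the critical rate. Feng, Gong and Zhang \cite{FGZ} recently obtained the exponent and the normal approximation under a packet budget. At fixed error probability, this determines the logarithm of the maximal code size $M^*$ to within $o(\sqrt T)$.

We determine $M^*$ itself up to a factor tending to one. For example, with $\mu=1$, no packet budget, fixed average error probability $\epsilon$ and $t=Q^{-1}(\epsilon)$,
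\begin{equation}\label{eq:intro}
\log M^*=\frac Te-t\sqrt{\frac Te}+\frac12\log\frac{2\pi T}{e}+\frac{7t^2}{24}+\frac13-\gamma+o(1).
\end{equation}

The usual converse by hypothesis testing \cite{PPV} leaves a gap at this precision even for standard memoryless channels. Moulin's upper and lower bounds \cite{Mo} differ by one nat for a class of symmetric channels, and recent bounds for the Gaussian channel differ by $\gamma$ \cite{Gau}. That converse allows the likelihood balls around the codewords to tile the output space, whereas random balls overlap. We show that for the queue the overlap is unavoidable. A packet cannot leave before it arrives, so a codeword that can explain an output can also explain every delayed version of it. This monotonicity makes the balls positively correlated on a small scale.

Our results concern the continuous-time server without feedback, under average error probability. The converse moves departures by very small amounts, so it does not cover the slotted queue of \cite{RCS}.

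\section{Basic Definitions and Conventions}

\begin{itemize}
\item Logarithms are natural, $\Phi=1-Q$ is the standard normal distribution function, and $\Gamma$ is the gamma function.
\item The service rate is $1$. For rate $\mu$, replace $T$ by $\mu T$ and $\lambda$ by $\lambda/\mu$.
\item The service times are $s_1,s_2,\dots$, and $S_k=s_1+\dots+s_k$. We write $\PP_v$ for probabilities at an auxiliary service rate $v$.
\item $f_k(b)=b^{k-1}e^{-b}/(k-1)!$ for $b>0$ is the density of $S_k$, and $b_k$ is defined by $\PP(S_k>b_k)=\epsilon$.
\item $\mathrm Y_k=\{0<y_1<\dots<y_k\le T\}$ carries Lebesgue measure, of total mass $V_k=T^k/k!$. The set $\mathrm Y_0$ is a point of mass one. We write $|y|=k$ for $y\in\mathrm Y_k$.
\item Limits are taken as $T\to\infty$, and $\sim$ means that the ratio tends to one. The letters $c,C$ denote positive constants that do not depend on $T$ or on the code.
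\item A quantity is \emph{negligible} if it is $O(T^{-a})$ for every $a$.
\end{itemize}

\section{System Description and Preliminaries}

Fix $\lambda\in(0,\infty]$ and let $N=\lfloor\lambda T\rfloor$, where $\lambda=\infty$ means that there is no budget. An input $x$ is a finite list of at most $N$ arrival times $0\le x_1\le x_2\le\dots\le T$. We extend it by setting $x_i=T$ for all further $i$. Arrivals at time $0$ are allowed, so the initial queue length is part of the input, as in \cite{RCS}. Packet $i$ leaves at time
\[
y_i=\max(x_i,y_{i-1})+s_i,\qquad y_0=0 .
\]
The output $Y$ is the list of departures in $[0,T]$.

An output $y\in\mathrm Y_k$ is \emph{feasible} for $x$ if $y_i>x_i$ for all $i\le k$. The server is then busy for a total time
\begin{equation}\label{eq:B}
B=B(x,y)=T-x_1-\sum_{i=1}^k(x_{i+1}-y_i)_+ .
\end{equation}
At service rate $v$ the output has density $v^ke^{-vB}$ on feasible outputs and zero elsewhere. The maximum likelihood decoder therefore picks the feasible codeword with the least busy time.

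\begin{definition}
A code of size $M$ consists of inputs $x^{(1)},\dots,x^{(M)}$ and disjoint decoding sets. Let $e_m$ be the error probability of message $m$. Then $M^*(T,\epsilon)$ is the largest $M$ for which some code has $\sum_me_m\le M\epsilon$, and $\epsilon^*(T,M)$ is the infimum of $M^{-1}\sum_me_m$ over codes of size $M$.
\end{definition}

Our random codes use a form of Burke's theorem \cite{Bu}. It is a mixture version of the time reversal in \cite[Lemma 3.1]{FGZ}.

\begin{lemma}\label{lem:rev}
Let $a_0\ge a_1\ge\cdots$ be eventually zero, with $\sum_ka_kv^kV_k=1$. Draw an integer $n$ and a point of $\bigcup_{j\le n}\mathrm Y_j$, with joint density $(a_n-a_{n+1})v^j$ on $\mathrm Y_j$. Send $j$ packets at the times so drawn and $n-j$ packets at time $0$. At service rate $v$, the output has density $a_kv^k$ on $\mathrm Y_k$. Given $Y=y\in\mathrm Y_k$, the value $n\ge k$ has probability $(a_n-a_{n+1})/a_k$. Given $y$ and $n$, the busy time is distributed as that of a rate-$v$ queue with $n-k$ arrivals at time $0$ and arrivals at $T-y_k,\dots,T-y_1$.
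\end{lemma}
\begin{proof}
The joint density of $n$, the arrivals and the departures is $(a_n-a_{n+1})v^k\cdot v^je^{-vB}$ whenever the queue length stays nonnegative. Reversing time exchanges arrivals and departures, starts the queue at length $n-k$, and preserves $B$ and nonnegativity. So $v^je^{-vB}$ is the output density of the reversed queue. It integrates to one, and all claims follow.
\end{proof}

Given a collection of inputs, let $\Lambda_b(y)$ be the number of them for which $y$ is feasible with busy time at most $b$. For $Y$ uniform on $\mathrm Y_k$, define the covering density and the uncovered fraction by
\[
u_k(b)=\EE\,\Lambda_b(Y),\qquad \omega_k(b)=\PP(\Lambda_b(Y)=0).
\]

\begin{lemma}\label{lem:overlap}
For any collection of codewords of a code,
\[
\sum_me_m\ \ge\ \sum_kV_k\int_0^\infty e^{-b}\big(u_k(b)-1+\omega_k(b)\big)\,db ,
\]
where the left sum runs over the collection. The integrands are nonnegative.
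\end{lemma}
\begin{proof}
Let $w_m$ be the output density of codeword $m$. Disjointness of the decoding sets gives $\sum_me_m\ge\int(\sum_mw_m-\max_mw_m)$. Since $e^{-B}=\int_B^\infty e^{-b}db$, we have $\sum_mw_m-\max_mw_m=\int_0^\infty e^{-b}(\Lambda_b-1)_+\,db$. Finally, $(\Lambda_b-1)_+=\Lambda_b-1+\mathbf 1\{\Lambda_b=0\}$.
\end{proof}

\section{Finite-Length Scaling}

A volume argument gives only $\omega_k\ge1-u_k$. The next theorem replaces this by the value $e^{-u_k}$ of a Poisson count, for every codebook.

\begin{theorem}\label{thm:cover}
Fix $a\in(0,1/2)$ and put $\eta=T^{-1/20}$. Let $aT\le k\le T/a$ and $aT\le b\le(1-a)T$. Every collection of $M$ inputs with $M(b/T)^k\le\exp(T^{1/10})$ satisfies
\[
\omega_k(b)\ \ge\ e^{-u_k(b+2\eta)}-C\eta ,
\]
where $C$ depends only on $a$.
\end{theorem}

The proof is in Section~\ref{sec:cover}. It works in cubes of side $T^{-3/4}$. Such a cube is so small that each busy time is nearly constant on most of it. It is also so large that feasibility for any one codeword is typically rare in it. Feasibility is an increasing event, so Harris's inequality \cite{Ha} applies. This use of Harris's inequality is the standard companion of Janson's inequality \cite{AS}. A comparison with the independent case in a similar spirit, for Gaussian maxima, appears in \cite{Mu}.

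To state the main theorem, define
\[
m_k=\Big(\frac T{b_k}\Big)^k,\qquad \Mb=\sum_{k=1}^Nm_k .
\]
Thus $m_k$ is the volume of $\mathrm Y_k$ divided by that of the noise simplex $\{S_k\le b_k\}$. For $\rho\in[0,1)$ put
\begin{gather*}
\lambda_\rho=(1+\rho)^{-1-1/\rho},\qquad c_\rho=\Gamma(1-\rho)^{-1/\rho},\qquad \alpha=\min(\lambda,\lambda_\rho),\\
E=\alpha\big(\rho-\log(1+\rho)\big),\qquad R=\alpha\log\frac1{\alpha(1+\rho)},
\end{gather*}
with the limiting values $\lambda_0=1/e$ and $c_0=e^{-\gamma}$. The pairs $(R,E)$ trace the reliability function \cite{Ar,WA,FGZ} from capacity at $\rho=0$ down to the critical rate as $\rho\to1$.

\begin{theorem}\label{thm:main}
Fix $\lambda\in(0,\infty]$ and $\rho\in[0,1)$. Let $\epsilon=\epsilon(T)$ satisfy $\limsup\epsilon<1$ and $T^{-1}\log(1/\epsilon)\to E$. Then
\[
M^*(T,\epsilon)\ \sim\ c_\rho\sum_{k=1}^N\Big(\frac T{b_k}\Big)^k .
\]
This size is attained asymptotically by independent, identically distributed codewords.
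\end{theorem}

The proof is in Section~\ref{sec:main}. The case $\rho=0$ covers every fixed $\epsilon$ and every subexponentially small $\epsilon$. Evaluating the sum gives the following two corollaries, which are proved in Section~\ref{sec:cor}.

\begin{corollary}\label{cor:fixed}
Fix $\epsilon\in(0,1)$ and let $t=Q^{-1}(\epsilon)$. If $\lambda>1/e$, then \eqref{eq:intro} holds. If $\lambda=1/e$, it holds with $\log\Phi(t/2)$ added to the right side. If $\lambda<1/e$, then
\[
\log M^*(T,\epsilon)=N\log\frac TN-t\sqrt N+\frac{t^2+2}{6}-\log(1-e\lambda)-\gamma+o(1).
\]
\end{corollary}

\begin{corollary}\label{cor:exp}
Fix $\rho\in(0,1)$ and let $M=\lceil e^{RT}\rceil$. Put $\chi=\rho^{-1}\log(1+\rho)$ and $\kappa=\chi+(1-\chi)((1+\rho)\chi-1)/\rho$. If $\lambda>\lambda_\rho$, then
\[
\epsilon^*(T,M)\sim\frac{\Gamma(1-\rho)\,\kappa^{\rho/2}}{\rho\,(2\pi\lambda_\rho T)^{(1+\rho)/2}}\;e^{-ET}.
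\]
If $\lambda=\lambda_\rho$, the right side is multiplied by $2^\rho$. If $\lambda<\lambda_\rho$, then
\[
\epsilon^*(T,M)\sim\Gamma(1-\rho)\,(1-\lambda/\lambda_\rho)^\rho\;\PP\big(S_N>TM^{-1/N}\big).
\]
\end{corollary}

\section{Proof of Theorem \ref{thm:cover}}\label{sec:cover}

We may assume that $T$ is large. Let $Y$ be uniform on $[0,T]^k$, and read it as a point of $\mathrm Y_k$ by sorting. Let $U$ be independent of $Y$ and uniform on $[-\frac12,\frac12]^k$. Put
\[
h=T^{-3/4},\qquad \hat Y=Y+hU .
\]
Applied to sorted coordinates, \eqref{eq:B} defines $B_m(y)=B(x^{(m)},y)$ for every $y\in\mathbb R^k$, feasible or not. Corresponding order statistics of $Y$ and $\hat Y$ differ by at most $h/2$. Hence $|B_m(Y)-B_m(\hat Y)|\le kh/2$.

Call $\hat Y$ \emph{typical} if the following hold:
\begin{itemize}
\item the cube of side $h$ centered at $\hat Y$ lies in $[0,T]^k$;
\item at most $\sqrt T$ coordinates of $\hat Y$ are within $2h$ of another coordinate;
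\item the coordinates of $\hat Y$ cut $[0,T]$ into gaps of length at most $\log^2T$.
\end{itemize}
The first condition fails with probability $O(h)$ and the third with negligible probability. The count in the second has mean $O(T^{1/4})$. So $\hat Y$ is typical with probability $1-O(T^{-1/4})$.

Given a typical $\hat Y$, the vector $Y$ is uniform on the cube around it. Let $F_m$ be the event that $Y$ is feasible for $x^{(m)}$, and put $\pi_m=\PP(F_m\mid\hat Y)$. Define
\begin{align*}
A_m&=F_m\cap\{\hat Y\text{ typical},\ \min(B_m(Y),B_m(\hat Y))\le b+\eta,\ |B_m(Y)-B_m(\hat Y)|>\eta\},\\
A_m'&=F_m\cap\{\hat Y\text{ typical},\ B_m(Y)\le b,\ \pi_m>\eta\}.
\end{align*}
We first show that $\sum_m\PP(A_m)$ and $\sum_m\PP(A'_m)$ are negligible.

\emph{Change of measure.} Label the coordinates so that $Y$ is increasing. The $U_i$ remain independent and uniform. Put $v=k/b$. Let $\PP_v^m$ describe the rate-$v$ queue with input $x^{(m)}$, with an independent mark $U_i$ attached to each packet. If $A\subset F_m\cap\{B_m(Y)\le b'\}$, then comparing densities and using Stirling's formula gives
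\begin{equation}\label{eq:transfer}
\PP(A)\le V_k^{-1}v^{-k}e^{vb'}\,\PP_v^m(A)\le C\sqrt T\,(b/T)^k\,e^{v(b'-b)}\,\PP_v^m(A).
\end{equation}

\emph{The events $A_m$.} Write $x=x^{(m)}$. Call an index $i\le k$ \emph{plain} if $Y_i$ is farther than $h$ from $x_{i+1}$ and from every other coordinate of $Y$. For a plain $i$, the coordinate $\hat Y_i$ has rank $i$, and the $i$th term of \eqref{eq:B} contributes exactly $hU_i\mathbf 1\{Y_i<x_{i+1}\}$ to $B_m(\hat Y)-B_m(Y)$. Every other term contributes at most $h/2$ in absolute value.

Under $\PP_v^m$, each departure time has conditional density at most $v$ given the earlier ones. The number of $i\le k$ with $|Y_i-x_{i+1}|\le h$ is therefore dominated by a binomial variable of mean $O(T^{1/4})$. It exceeds $\sqrt T$ with probability at most $e^{-\sqrt T}$. Otherwise, if $\hat Y$ is typical, at most $2\sqrt T$ indices are not plain, and together they contribute at most $T^{-1/4}<\eta/2$. Hoeffding's inequality for the plain indices, conditionally on $Y$, now gives
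\[
\PP_v^m(A_m)\le e^{-\sqrt T}+2e^{-\eta^2/(2kh^2)}\le e^{-cT^{2/5}} .
\]
Apply \eqref{eq:transfer} with $b'=b+\eta+kh/2=b+O(T^{1/4})$. By the assumption on $M$, the sum $\sum_m\PP(A_m)$ is negligible.

\emph{The events $A'_m$.} On $A_m'$ the server is idle for a time at least $aT$. Each gap of $Y$ has length at most $2\log^2T$ and contains at most one idle period. Idle periods of length at most $h$ have total length $o(T)$. So at least $aT/(4\log^2T)$ indices $i\le k$ satisfy $x_i>Y_{i-1}+h$.

Suppose that one of these indices has $s_i\le\eta h/2$ and $U_i+\frac12\le\eta/2$. Throughout the cube around $\hat Y$, coordinates $1,\dots,i-1$ are then below $x_i$, and coordinate $i$ is at most $x_i+\eta h$. Feasibility forces coordinate $i$ above $x_i$, so $\pi_m\le\eta$.

Under $\PP_v^m$, the condition $x_i>Y_{i-1}+h$ is decided before $(s_i,U_i)$ is drawn. Each such index therefore has the stated property with conditional probability at least $c\eta^2h$. Hence
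\[
\PP_v^m(A'_m)\le\exp\big(-cT^{3/20}/\log^2T\big).
\]
By \eqref{eq:transfer} with $b'=b$, the sum $\sum_m\PP(A'_m)$ is negligible.

\emph{Harris's inequality.} Return to the unsorted coordinates. For typical $\hat Y$ let
\[
\mathcal M=\{m:\ B_m(\hat Y)\le b+\eta,\ \pi_m\le\eta\},
\]
and let $\mathcal M$ be empty otherwise. This set depends only on $\hat Y$. Let $\Lambda'$ be the number of $m\in\mathcal M$ for which $F_m$ occurs.

Order statistics are nondecreasing in each coordinate, so every $F_m$ is an increasing event. Harris's inequality states that decreasing events are positively correlated under a product measure. Therefore
\[
\PP(\Lambda'=0\mid\hat Y)\ge\prod_{m\in\mathcal M}(1-\pi_m)\ge\exp\Big(-\frac{\EE[\Lambda'\mid\hat Y]}{1-\eta}\Big).
\]
By Jensen's inequality, $\PP(\Lambda'=0)\ge e^{-\EE\Lambda'/(1-\eta)}\ge e^{-\EE\Lambda'}-C\eta$.

If $m$ is counted by $\Lambda'$ but not by $\Lambda_{b+2\eta}$, then $A_m$ occurs. So $\EE\Lambda'\le u_k(b+2\eta)+\sum_m\PP(A_m)$. If $\Lambda'=0$ and $\Lambda_b>0$, then $\hat Y$ is not typical or some $A_m\cup A_m'$ occurs. The theorem follows. \hfill$\square$

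\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Throughout this section,
\[
\nu=\frac1{1+\rho},\qquad\theta=1-\nu<\frac12,\qquad D_\vartheta(z)=-\int_0^ze^{-\vartheta s}ds,
\]
and $\xi,\xi'$ are standard exponential variables independent of each other and of the queue. Since $\alpha(1+\rho)\le(1+\rho)^{-1/\rho}\le\frac12$, we have
\[
R\ge\alpha\log2>2\alpha(1-\log2)>2E .
\]
Let $r(u)\ge1$ solve $r-1-\log r=u$. As $\delta\to0$ we have $\delta\,r(E/\delta)\to E$. We can therefore fix $\delta\in(0,\alpha)$ with
\begin{equation}\label{eq:delta}
\delta\,r(E/\delta)+\delta\log(e/\delta)<R-E .
\end{equation}

\subsection{The quantiles}

Put
\[
r_k=\frac{b_k}k,\quad p_k=f_k(b_k),\quad\theta_k=1-\frac{k-1}{b_k},\quad\beta_k=-\frac{\log(1-\theta_k)}{\theta_k},\quad v_k=\min(1,1-\theta_k),
\]
with $\beta_k=1$ if $\theta_k=0$. Note the identity
\begin{equation}\label{eq:Vk}
V_ke^{-b_k}=m_kp_kr_k .
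\end{equation}

\begin{lemma}\label{lem:q}
Uniformly for $\delta T/2\le k\le4T$:
\begin{enumerate}
\item[(i)] $r_k=r(ET/k)+o(1)$ and $\theta_k\ge-CT^{-1/2}$.
\item[(ii)] $\PP(S_k>b_k+z)=\epsilon+p_kD_{\theta_k}(z)\,(1+O(z^2/T))$ for all real $z$.
\item[(iii)] $b_{k+1}-b_k=\beta_k+O(1/T)$, $\ \theta_{k+1}-\theta_k=O(1/T)$ and $p_{k+1}/p_k=1+O(1/T)$.
\item[(iv)] $v_k^{-k}e^{-(1-v_k)b_k}\le C\sqrt T\,p_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from Cram\'er's theorem, the central limit theorem and $\limsup\epsilon<1$. For $b$ of order $T$ and $\vartheta=1-(k-1)/b$, the bounds $u-u^2\le\log(1+u)\le u$ for $u\ge-\frac12$ give
\begin{equation}\label{eq:local}
(1-Cz^2/T)\,e^{-\vartheta z}\le f_k(b+z)/f_k(b)\le e^{-\vartheta z}.
\end{equation}
This holds for all real $z$, because the left side is negative for $z<-b/2$ when $C$ is large. Integration gives (ii).

Let $\Delta=b_{k+1}-b_k$. From $\PP(S_{k+1}>b)=\PP(S_k>b)+(b/k)f_k(b)$ we obtain
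\[
\int_0^\Delta\frac{f_k(b_{k+1}-z)}{f_k(b_{k+1})}\,dz=\frac{b_{k+1}}k .
\]
By (i) and \eqref{eq:local}, this gives first $\Delta=O(1)$ and then $\int_0^\Delta e^{\theta_kz}dz=(1-\theta_k)^{-1}+O(1/T)$. The first two claims of (iii) follow. The third follows from $p_{k+1}=(b_{k+1}/k)f_k(b_k+\Delta)$ and $e^{-\theta_k\beta_k}=1-\theta_k$. Part (iv) is Stirling's formula, combined with (i) when $\theta_k\le0$.
\end{proof}

\begin{lemma}\label{lem:sum}
We have $\Mb=e^{RT+o(T)}$. For each $\zeta>0$, the terms with $|k-\alpha T|\ge\zeta T$ form an exponentially small fraction of $\Mb$. If $k_*$ maximizes $m_k$ over $k\le N$, then for $\delta T\le k\le\min(N,3T)$,
\[
\log(m_{k+1}/m_k)=O(1),\qquad m_k\le C\,m_{k_*}e^{-c(k-k_*)^2/T}.
\]
\end{lemma}
\begin{proof}
Since $b_k^k/k!\ge\PP(S_k\le b_k)=1-\epsilon$, we have $m_k\le CV_k$. So the terms with $k<\delta T$ or $k>3T$ sum to at most $Ce^{\delta T\log(e/\delta)}$. For the other terms,
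\[
\log m_k=T\Psi(k/T)+o(T),\qquad\Psi(a)=-a\log\big(a\,r(E/a)\big).
\]
Let $\chi(r)=\log r/(r-1)$, a decreasing function with $\chi(1)=1$. With $r=r(E/a)$, differentiation in $a$ gives
\begin{equation}\label{eq:Psi}
(ar)'=r\chi(r),\qquad\Psi'(a)=-\log(ar)-\chi(r).
\end{equation}
As $ar$ increases and $r$ does not, $\Psi'$ is strictly decreasing. Also $\Psi'(\alpha)=\log(\lambda_\rho/\alpha)$. So $\alpha$ is the unique maximizer of $\Psi$ on $(0,\lambda]$, and $\Psi(\alpha)=R$. With \eqref{eq:delta}, this proves the first two claims.

Put $\chi_k=(1-\theta_k)\beta_k=\chi(1/(1-\theta_k))$. Lemma~\ref{lem:q} gives
\[
\log(m_{k+1}/m_k)=\ell_k+O(1/T),\qquad\ell_k=\log(T/b_k)-\chi_k ,
\]
and $\theta_{k+1}-\theta_k=(\chi_k-1+O(1/T))/b_{k+1}\le CT^{-3/2}$. Hence $\chi_{k+1}\ge\chi_k-CT^{-3/2}$ and $\ell_{k+1}-\ell_k\le-c/T$. Maximality gives $\ell_{k_*-1}\ge-C/T$, and also $\ell_{k_*}\le C/T$ if $k_*<N$. Summing from $k_*$ to $k$ completes the proof.
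\end{proof}

Put $p=p_{k_*}$. We will compute error probabilities to within $o(p)$. Stirling's formula gives $p=e^{-ET+o(T)}$ and $p=O(T^{-1/2})$. By Lemma~\ref{lem:q}(iii), $cp\le p_k\le Cp$ throughout the range of that lemma. Moreover,
\begin{equation}\label{eq:near}
p_k\sim p,\qquad r_k\to1+\rho,\qquad\theta_k\to\theta\qquad\text{if }k=\alpha T+o(T).
\end{equation}

\subsection{The effect of the deadline}

The number of departures is random, so we classify inputs by their behavior near time $T$. Put $L=\lceil T^{1/50}\rceil$, $K_0=\lceil\delta T\rceil$ and
\[
g(j)=j^{2/3}+L,\qquad\sigma_{K,j}=T-jr_K-x_{K+1-j}\quad(0\le j\le K).
\]
Call $x$ \emph{$K$-early} if $\sigma_{K,j}\ge g(j)$ for $1\le j\le K$. This forces $K\le N$ and $b_K<T$, so $K\le2T$.

Suppose that $x$ is $K$-early for some $K\ge K_0$, and take the largest such $K$. Since $x$ is not $(K+1)$-early and $r_{K+1}-r_K=O(1/T)$, some $j_0\in[0,K]$ has $\sigma_{K,j_0}<2g(j_0)$. Let $J\ge j_0$ be the largest $j\le K$ with $\sigma_{K,j}<5g(j)$. We call $(K,J)$ the \emph{type} of $x$, and we call $x$ \emph{regular} if $J<L^2$.

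Let $\cT_K$ be the event
\[
|s_{K+1-j}+\dots+s_K-jr_K|\le g(j)\qquad\text{for all }1\le j\le K .
\]
By Bernstein's inequality, $\PP_v(\cT_K^c)$ is negligible whenever
\begin{equation}\label{eq:v}
|1/v-r_K|\le T^{-2/5}.
\end{equation}
Packet $K+1$ enters service at time
\begin{equation}\label{eq:start}
\max_{0\le j\le K}\big(x_{K+1-j}+s_{K+1-j}+\dots+s_K\big),
\end{equation}
and packet $K$ leaves at the same maximum taken over $j\ge1$. On $\cT_K$, every term with $j\ge1$ is at most $T$, the term $j_0$ exceeds $T-3g(J)$, and every term with $j>J$ is at most $T-4g(j)$. Thus, on $\cT_K$,
\begin{equation}\label{eq:onT}
|Y|\ge K,\qquad\text{and \eqref{eq:start} exceeds $T-3g(J)$ and is attained at some $j\le J$.}
\end{equation}

\begin{lemma}\label{lem:reg}
Let $x$ be regular of type $(K,J)$. Put $K'=K-L^2$ and $\cG=\cT_K\cap\{|Y|<K'+L^3\}$. The following hold uniformly in $x$.
\begin{enumerate}
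\item[(a)] There are random variables $k',B'\in[0,L^3]$, independent of $S_{K'}$, such that $|Y|=K'+k'$ and $B=S_{K'}+B'$ on $\cG$. The event $\cG$ is determined by $Y$, and $\PP_v(\cG^c)$ is negligible under \eqref{eq:v}.
\item[(b)] Suppose that $K=\alpha T+o(T)$. Let $Z$ be independent of the queue, with a fixed law that is bounded above and has $\EE e^{-\theta'Z}<\infty$ for some $\theta'>\theta$. Then
\[
\PP\big(\cG,\ B-b_{|Y|}>Z\big)=\epsilon+p\,\big(\EE D_\theta(Z)+o(1)\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Run a second queue containing only the packets $i>K'$, with the same arrival and service times. On a clock that runs only while this queue is busy, its departures form a Poisson process. Stop when real time reaches $T$, or when the busy time or the number of departures reaches $L^3$. Let $B'$ and $k'$ be the busy time and the number of departures at that moment. Then $B'$ is a bounded stopping time of the Poisson process, and $(k',B')$ depends only on the $s_i$ with $i>K'$.

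On $\cT_K$, by \eqref{eq:onT} and $J<L^2$, both queues finish packet $K$ by time $T$ and start packet $K+1$ at the same time. The second queue is then busy for a time $O(L^2)$ before $T$. So on $\cG$ it is stopped by the deadline, and the two identities hold. As $\cT_K$ implies that $s_1,\dots,s_K$ are completed before the stop, $\cG$ is determined by $Y$. It is also determined by $s_1,\dots,s_{K'}$ and the stopped process. On $\cT_K\setminus\cG$, the $L^3-L^2$ services after the $K$th take a total time at most $3g(L^2)$, which has negligible probability.

(b) Write $\vartheta=\theta_{K'}$, $W=\beta_{K'}k'-B'$ and $\Xi=S_{K'}+B'-b_{K'+k'}$. Optional stopping gives
\[
\EE e^{-\vartheta W}=\EE\big[(1-\vartheta)^{k'}e^{\vartheta B'}\big]=1,
\]
and $\EE W=0$ if $\vartheta=0$. In either case $\EE D_\vartheta(z+W)=D_\vartheta(z)$. By Lemma~\ref{lem:q}(iii), $b_{K'+k'}=b_{K'}+\beta_{K'}k'+O(L^6/T)$. Condition on $(k',B')$ and apply Lemma~\ref{lem:q}(ii). Since $|W|\le CL^3$ and $|D_\vartheta(z)|\le|z|(1+e^{-\vartheta z})$, we obtain for all real $z$
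\[
\PP(\Xi>z)=\epsilon+p_{K'}\Big[D_\vartheta(z)+O\big(T^{-1/2}(1+|z|)^3(1+e^{-\vartheta z})\big)\Big].
\]
The rate $v=v_{K'}$ satisfies \eqref{eq:v}. For $s_1,\dots,s_{K'}$ and the stopped process, the likelihood ratio of rate $1$ to rate $v$ is $v^{-K'-k'}e^{-(1-v)(S_{K'}+B')}$. On $\{\Xi>z\}$ it is at most $C\sqrt T\,p\,e^{-(1-v)z}$, by Lemma~\ref{lem:q}(iv). By (a), $\PP(\Xi>z,\cG^c)$ is therefore absorbed in the error term above. Integrate over the law of $Z$, and use \eqref{eq:near} and dominated convergence.
\end{proof}

\subsection{Converse}

Consider a code of size $M$ with $\sum_me_m\le M\epsilon$. Deleting the worst codewords does not increase the average error, and $c_\rho<1$, so we may assume $M\le2\Mb$. Call a codeword \emph{good} if it is regular and its type has $m_K\ge\Mb e^{-L^3}$. We first prove that
\begin{equation}\label{eq:bad}
\sum_{m\text{ not good}}e_m\ \ge\ (\epsilon+3p)\,\#\{m\text{ not good}\}-o(p\Mb).
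\end{equation}

\emph{Codewords without a type.} These are not $K_0$-early, so $x_{K_0}>T-\tau$ with $\tau=b_{K_0}+g(K_0)$. Their outputs have fewer than $K_0$ departures before $T-\tau$. The set of such outputs has volume at most $e^\tau\sum_{k<K_0}V_k$, which is $o(p\Mb)$ by \eqref{eq:delta}. Output densities are at most one, so the success probabilities of these codewords sum to $o(p\Mb)$. This suffices because $\epsilon+3p\le1$ for large $T$.

\emph{Codewords of a type $(K,J)$ that is not good.} By Lemma~\ref{lem:q}(ii), there is a constant $A'$ with $\PP(S_K>b_K-A')\ge\epsilon+4p$. Changing the rate to $v_K$ and using Lemma~\ref{lem:q}(iv) gives $\PP(S_K>b_K-A',\cT_K^c)=o(p)$. So $\cT_K\cap\{S_K>b_K-A'\}$ has probability at least $\epsilon+3p$.

On this event the output density is at most $e^{A'-b_K}$. By \eqref{eq:onT} and the definition of $J$, the output lies in the following set $\mathrm R$, which depends only on the type:
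\begin{itemize}
\item there are at least $K$ departures, and all departures after the $K$th exceed $T-3g(J)$;
\item at least $J$ of the first $K$ departures exceed $T-Jr_K-5g(J)$.
\end{itemize}
If there are $M'$ codewords of this type, their error probabilities therefore sum to at least $M'(\epsilon+3p)-e^{A'-b_K}\operatorname{vol}\mathrm R$. By \eqref{eq:Vk},
\[
e^{-b_K}\operatorname{vol}\mathrm R\le Cp\,m_K\,e^{3g(J)}P_J ,
\]
where $P_J$ is the probability that at least $J$ of $K$ uniform points in $[0,T]$ exceed $T-Jr_K-5g(J)$.

We claim that $m_Ke^{3g(J)}P_J\le\Mb e^{-L}$. If $J<L^2$, this holds because $m_K<\Mb e^{-L^3}$. If $J\ge L^2$ and $b_K\le3T/4$, the number of such points has mean at most $4J/5$, so $P_J\le e^{-cJ}$. If $b_K>3T/4$, then $K/T$ is bounded away from $\alpha$, so $m_K\le\Mb e^{-cT}$, while $g(J)=O(T^{2/3})$. This proves the claim. There are $O(T^2)$ types, and \eqref{eq:bad} follows.

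\emph{Good codewords.} Define $u_k$ and $\omega_k$ for the collection of good codewords, and let
\[
\mathcal K=\{k\le N:\ m_k\ge\Mb e^{-L^4}\}.
\]
By Lemma~\ref{lem:sum}, $k=\alpha T+o(T)$ on $\mathcal K$, and every good codeword has $|Y|\in\mathcal K$ on its event $\cG$. Fix $A>0$. For $k\in\mathcal K$ and $|b-b_k|\le A$, we have $b/T\to\alpha(1+\rho)\le\frac12$ and $M(b/T)^k\le2e^{L^4+CA}$. So Theorem~\ref{thm:cover} applies. As $0\le e^{-u_k}\le1$, shifting the variable of integration by $2\eta$ gives
\begin{equation}\label{eq:void}
\int_{-A}^Ae^{-s}\omega_k(b_k+s)\,ds\ \ge\ \int_{-A}^Ae^{-s}e^{-u_k(b_k+s)}\,ds-o(1).
\end{equation}

Put $q(s)=c_\rho e^{\nu s}$. For $|s|\le A$ let
\[
G(s)=1-e^{-q(s)},\qquad H(s)=1-(1+q(s))e^{-q(s)} .
\]
Let $G=H=0$ for $s<-A$, and $G=H=1$ for $s>A$. For $|s|\le A$, the tangent at $q(s)$ to the convex function $u-1+e^{-u}$ gives $u-1+e^{-u}\ge uG(s)-H(s)$. For $|s|>A$, the inequality $u_k-1+\omega_k\ge u_kG(s)-H(s)$ is immediate. Lemma~\ref{lem:overlap} and \eqref{eq:void} now yield
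\[
\sum_{m\text{ good}}e_m\ \ge\ \sum_{k\in\mathcal K}V_k\int e^{-b}u_k(b)\,G(b-b_k)\,db-(I_A+o(1))\sum_{k\in\mathcal K}V_ke^{-b_k},
\]
where $I_A=\int e^{-s}H(s)\,ds$. By \eqref{eq:Vk} and \eqref{eq:near}, the last sum is at most $(1+\rho+o(1))\,p\Mb$.

Let $Z_A$ be $\nu^{-1}\log(\xi/c_\rho)$ clipped to $[-A,A]$. Its distribution function equals $G$ almost everywhere. Since $\int_B^\infty e^{-b}G(b-b_k)\,db=e^{-B}\,\EE G(B+\xi'-b_k)$, the first sum on the right equals
\[
\sum_{m\text{ good}}\PP\big(|Y|\in\mathcal K,\ B-b_{|Y|}>Z_A-\xi'\ \big|\ x^{(m)}\big).
\]
By Lemma~\ref{lem:reg}(b), each term is at least $\epsilon+p(d_A-o(1))$, where $d_A=\EE D_\theta(Z_A-\xi')$.

We now let $A\to\infty$ in these two constants. Integration by parts gives
\[
I_A\to\int_0^\infty(q/c_\rho)^{-1-\rho}\,qe^{-q}\,dq=c_\rho^{1+\rho}\,\Gamma(1-\rho)=c_\rho .
\]
If $\rho>0$, then $\EE e^{-\theta(Z_A-\xi')}\to c_\rho^\rho\,\Gamma(1-\rho)/\nu=1+\rho$, so $d_A\to\rho/\theta=1+\rho$. If $\rho=0$, then $d_A\to1+\gamma+\log c_0=1$. In particular, $0<d_A<3$ for large $A$. Adding \eqref{eq:bad} gives
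\[
M\epsilon\ \ge\ M\epsilon+Mp\,(d_A-o(1))-p\Mb\,\big((1+\rho)I_A+o(1)\big).
\]
Letting $T\to\infty$ and then $A\to\infty$ proves $\limsup M^*/\Mb\le c_\rho$.

\subsection{Achievability}

\emph{The ensemble.} Let $v=v_{k_*}$, so that $v\le1$ and $v\to\nu$. For a large constant $C_1$, put
\[
k_-=k_*-\lceil C_1\sqrt{T\log T}\rceil,\qquad k_+=\min\big(N,\ k_*+\lceil C_1\sqrt{T\log T}\rceil\big),\qquad\hat a_k=\frac{k!}{(vb_k)^k}.
\]
For $k_--L^3\le k\le k_+$, Lemma~\ref{lem:q} and Stirling's formula give
\begin{equation}\label{eq:ahat}
vb_k=k+O(\sqrt{T\log T}),\qquad\frac{\hat a_{k+1}}{\hat a_k}\to(1+\rho)^{-1/\rho}\le\frac12,\qquad\hat a_ke^{vb_k}\le T^C .
\end{equation}
Let $a_k=\hat a_{\max(k,k_-)}/\Sigma$ for $k\le k_+$ and $a_k=0$ otherwise, with $\Sigma$ chosen so that $\sum_ka_kv^kV_k=1$. We have $\hat a_kv^kV_k=m_k$. The terms with $k<k_-$ add $O(m_{k_-})$ to $\Sigma$, because $k/(vT)\le\frac12+o(1)$ there. So $\Sigma\sim\Mb$ by Lemma~\ref{lem:sum}.

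Fix $0<c'<c_\rho$. Draw $M=\lfloor c'\Mb\rfloor$ independent codewords from the ensemble of Lemma~\ref{lem:rev}. Each has $n\in[k_-,k_+]$ packets and so meets the budget.

Call an input \emph{light} if, for each $L\le i\le k_+$, fewer than $i$ of its $n$ packets arrive in the last $\frac32(1+\rho)i$ time units. For a random codeword, given $n$ and $j$, this count is binomial with mean at most $(\frac34+o(1))i$. So a random codeword is light except with negligible probability. A light input has
\[
x_{n+1-i}\le T-\tfrac32(1+\rho)\,i\qquad(L\le i\le n).
\]
It is therefore $(n-4L)$-early, and its type has $n-4L\le K\le n$. The same bound gives $\sigma_{K,j}\ge5g(j)$ for $j\ge L^2$. So a light input is regular, and $v$ satisfies \eqref{eq:v} for it.

Call an output $y$ \emph{light} if $k_--L\le|y|\le k_+$ and the times $T-y_i$ satisfy the same counting condition. At rate $v$ the output is uniform given $|Y|$, so it too is light except with negligible probability.

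\emph{One competitor.} Let $\Pi(y,b)$ be the probability that $y\in\mathrm Y_k$ is feasible for an independent codeword, with busy time at most $b$. By Bayes' rule and Lemma~\ref{lem:rev},
\begin{equation}\label{eq:Pi}
\Pi(y,b)=a_k\,\EE_v\big[e^{vB}\mathbf 1\{B\le b\}\mid Y=y\big]\le a_ke^{vb}.
\end{equation}
Let $y$ be light and $b=b_k+z$. By \eqref{eq:ahat}, the conditional probability of $n>k+2L$ is negligible. The reversed input of Lemma~\ref{lem:rev} is light. So by Lemma~\ref{lem:reg}(a), outside an event of negligible probability, we may write $B=S_{K'}+B'$ with $|K'-k|\le2L^2$. Conditionally on $n$ and $B'$,
\[
\EE_v\big[e^{v(S_{K'}+B')}\mathbf 1\{S_{K'}+B'\le b\}\big]
=e^{vB'}\frac{(v(b-B')_+)^{K'}}{K'!}
\le\frac{(vb_k)^{K'}}{K'!}\,e^{vB'+K'(z-B')/b_k}.
\]
By \eqref{eq:ahat}, $K'/b_k=v+O(T^{-2/5})$ and $(vb_k)^{K'}/K'!\sim1/\hat a_k$. Also $B'\le L^3$. The excluded event contributes a negligible multiple of $e^{vb}\le T^Ce^{vz}/\hat a_k$. Since $a_k\le\hat a_k/\Sigma$, we conclude that, uniformly in light $y$ and real $z$,
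\begin{equation}\label{eq:Pi2}
M\,\Pi(y,b_k+z)\le(c'+o(1))\,e^{\nu z+o(1)|z|}.
\end{equation}

\emph{The error probability.} Given the transmitted codeword and the output, the maximum likelihood decoder errs with probability at most $1-(1-\Pi(Y,B))^M$. Fix a large $A$ and a small $\zeta>0$. Let $Z\le A$ have distribution function
\[
1-\exp\big(-(c'+\zeta)e^{\nu z+\zeta|z|}\big),\qquad z<A .
\]
By \eqref{eq:Pi2}, for light $Y$ and large $T$, the conditional error probability is at most the value of the distribution function of $Z$ at $B-b_{|Y|}$. Since $\theta<\nu-\zeta$, Lemma~\ref{lem:reg}(b) applies to $Z$. So the event that the codeword and the output are light and $\cG$ occurs contributes at most
\[
\epsilon+p\,\big(\EE D_\theta(Z)+o(1)\big)
\]
to the mean error probability. As $A\to\infty$ and $\zeta\to0$,
\[
\EE D_\theta(Z)\to
\begin{cases}
\big((c')^\rho\,\Gamma(1-\rho)-1\big)/\theta,&\rho>0,\\
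\gamma+\log c',&\rho=0.
\end{cases}
\]
This limit is negative because $c'<c_\rho$. Choose $A$ and $\zeta$ so that $\EE D_\theta(Z)<0$.

The complementary event is determined by the codeword and the output, and has negligible probability at rate $v$. The likelihood ratio of rate $1$ to rate $v$ is $v^{-k}e^{-(1-v)B}$, where $k=|Y|$. Put $\rho'=(1-v)/v\in[0,1]$. By \eqref{eq:Pi}, the conditional error probability is at most $(Ma_ke^{vB})^{\rho'}$. Its product with the likelihood ratio is at most $v^{-k}(Ma_k)^{\rho'}$. Over $k\le k_+$, this is largest at some $k\in[k_-,k_+]$. There, by \eqref{eq:ahat}, it is at most
\[
T^Cv^{-k}e^{-(1-v)b_k}=T^C\,\hat a_ke^{vb_k}\,p_kr_k\le T^{C'}p
\]
for some constant $C'$. So the complementary event contributes $o(p)$.

The mean error probability of the random code is thus below $\epsilon$ for large $T$. Hence $\liminf M^*/\Mb\ge c'$ for every $c'<c_\rho$, which completes the proof. \hfill$\square$

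\section{Proof of Corollaries \ref{cor:fixed} and \ref{cor:exp}}\label{sec:cor}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
The Cornish--Fisher expansion of the gamma quantile is $b_k=k+t\sqrt k+(t^2-1)/3+O(k^{-1/2})$. Therefore
\[
\log m_k=k\log(T/k)-t\sqrt k+(t^2+2)/6+O(k^{-1/2}).
\]
If $\lambda<1/e$, then $m_{k-1}/m_k\to e\lambda$ for $k\sim N$. By Lemma~\ref{lem:sum}, $\Mb\sim m_N/(1-e\lambda)$.

If $\lambda\ge1/e$, write $k=T/e+u\sqrt{T/e}$. For bounded $u$,
\[
\log m_k=T/e-t\sqrt{T/e}+(t^2+2)/6-u^2/2-tu/2+o(1).
\]
Laplace's method replaces the sum over $k$ by $\sqrt{T/e}$ times an integral over $u$. The integral of $e^{-u^2/2-tu/2}$ is $\sqrt{2\pi}\,e^{t^2/8}$ over the real line, and $\Phi(t/2)$ times that over $u\le0$. Now apply Theorem~\ref{thm:main} with $\rho=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
By \eqref{eq:local} and Stirling's formula, uniformly for $r$ in compact subsets of $(1,\infty)$,
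\[
\PP(S_k>rk)\sim\frac{e^{-k(r-1-\log r)}}{(r-1)\sqrt{2\pi k}} .
\]
Let $\lambda\ge\lambda_\rho$, and take $\epsilon=A\rho^{-1}(2\pi\alpha T)^{-(1+\rho)/2}e^{-ET}$ with a constant $A>0$. The tail formula gives $\log m_k=T\Psi(k/T)+O(\log T)$ for $\delta T\le k\le3T$. For $|k-\alpha T|\le T^{2/3}$ it gives
\[
\log m_k=T\Psi(k/T)-\tfrac12\log(2\pi\alpha T)+\rho^{-1}\log A+o(1).
\]
By \eqref{eq:Psi}, $\Psi'(\alpha)=0$ and $\Psi''(\alpha)=-\kappa/\alpha$. Laplace's method gives $\Mb\sim A^{1/\rho}\kappa^{-1/2}M$ if $\lambda>\lambda_\rho$, and half of this if $\lambda=\lambda_\rho$.

Let $\lambda<\lambda_\rho$, and take $\epsilon=A\,\PP(S_N>TM^{-1/N})$. The tail formula gives $m_N\sim A^{1/\rho}M$. For $k\sim N$ we have $m_{k-1}/m_k\to e^{-\Psi'(\lambda)}=\lambda/\lambda_\rho$. Hence $\Mb\sim A^{1/\rho}M/(1-\lambda/\lambda_\rho)$.

In each case Theorem~\ref{thm:main} gives $M^*(T,\epsilon)\sim(A/A_0)^{1/\rho}M$, where $A_0$ is the value of $A$ at which $\epsilon$ equals the claimed expression. So for large $T$, a code of size $M$ with error at most $\epsilon$ exists if $A>A_0$ and does not exist if $A<A_0$.
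\end{proof}

\end{document}
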